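# Eigenvalue Bounds on Covering Numbers Are Nearly Tight on a Virtual Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering number of a kernel class on a sample of size $m$ can be bounded by combining a product of eigenvalues with Schütt's estimate for the identity $\ell_2\to\ell_\infty$. We prove a converse. If the bound may be evaluated on a *virtual* sample whose absolutely convex hull contains the data, then for every Gram matrix and every scale it gives the log covering number up to a factor $\exp(C\sqrt{\log\log m})$ and an additive $\log m$. The same certificates determine the small ball probabilities of every centred Gaussian vector up to such factors. This extends the convex hull form of Talagrand's majorizing measure theorem, with this loss, to events of arbitrarily small probability.

## 1 Introduction

Schölkopf, Shawe-Taylor, Smola and Williamson [17] bound the error of a large margin classifier through the covering number observed on the training sample. They estimate this number by factoring the evaluation operator. One factor is controlled by the eigenvalues of the Gram matrix [5], and the other by Schütt's theorem [18]. Are these the only two reasons why an observed covering number can be small?

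We show that they nearly are, provided the factorization may pass through points other than the data. The best general comparison of this kind that we know of follows from classical volume arguments (Lemma 4.3) and loses a factor of order $\log m$. Without virtual points almost all of that loss is unavoidable (Section 5). With them it falls to $\exp(C\sqrt{\log\log m})$.

By duality [1], the problem concerns the entropy of convex hulls in Hilbert space, which the entropy of the generating set does not determine [6, 12]. By the work of Kuelbs and Li [9], it also concerns Gaussian small ball probabilities. Even single kernels can be hard: the Brownian sheet was settled only recently [2].

The closest earlier result is Talagrand's theorem [19], which supplies virtual points, with constant loss, for balls of probability $1/2$. Li and Linde [11] compare smaller balls with finite rank approximations, at a logarithmic loss. Mourtada [14] gives two-sided small ball estimates in terms of metric entropy and local Gaussian widths, and Paouris and Pathak [15] give optimal worst-case entropy estimates for convex bodies. Our result describes each individual sample, by a certificate involving only a determinant and the lengths of some vectors.

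## 2 Background Results

Let $\mathbf X=(x_1,\dots,x_m)$, $m\ge3$, be points in a feature space, which we replace by their span. We write $G$ for their Gram matrix, $\mathbb B$ for the unit ball, $g$ for a standard Gaussian vector, $\operatorname{aco}$ for the absolutely convex hull, and $\operatorname{gw}(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$.

Logarithms are natural and $L=\log m$. The letter $C$ denotes an absolute constant and $\Lambda$ a quantity $\exp(C\sqrt{\log L})$. Both may change from line to line. By adding zero vectors we may assume that $m$ exceeds any given constant.

**Definition 2.1** *The observed covering number $\mathcal N(\epsilon)$ is the least number of $\ell_\infty^m$ balls of radius $\epsilon$ covering $\{(\langle w,x_i\rangle)_{i\le m}:w\in\mathbb B\}$. The small ball function is*
$$\phi(s)=-\log\mathbb P\big(\max_i|\langle g,x_i\rangle|\le s\big).$$

Both depend only on $G$, and neither increases when a linear contraction is applied to the data.

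**Theorem 2.2 (Kuelbs and Li [9])** *For $r,s>0$, $\log\mathcal N(2s/r)\le\phi(s)+r^2/2$.*

**Theorem 2.3 (Artstein, Milman and Szarek [1])** *The set $\operatorname{aco}\mathbf X$ is covered by $\mathcal N(\epsilon)^C$ Euclidean balls of radius $C\epsilon$.*

**Theorem 2.4 (Milman and Szarek [13]; see [1, Proposition 5])** *If $S\subset R\mathbb B$, $R\ge2$, $|S|\le e^k$, and $e^k$ unit balls cover $\operatorname{conv}S$, then $\operatorname{gw}(\operatorname{conv}S\cap\mathbb B)\le C\sqrt k\log^3R$.*

We use the inequalities of Anderson, Šidák, Sudakov, Sudakov–Fernique, Poincaré and Bernstein freely, together with four further facts.

*Transport.* If a symmetric convex set $K$ has Gaussian measure at least $e^{-k}$, then $g$ conditioned on $K$ has the law of $\Phi(g)$, where $\Phi$ is a gradient map with $0\preceq\nabla\Phi\preceq I$ [4] and $\mathbb E\|\Phi(g)-g\|^2\le2k$ [20].

*Smoothing.* The operator $P_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$ multiplies the Hermite component of degree $j$ by $\rho^j$.

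*Information* [7]. $I(Z;\sqrt sZ+g)=\frac12\int_0^s\mathbb E\|Z-\mathbb E[Z\mid\sqrt uZ+g]\|^2du$.

*Poisson chaos* [10]. A square integrable function $f$ of a Poisson process $\eta$ of intensity $\nu$ has an orthogonal expansion whose term of order zero is $\mathbb Ef$. The term of order one is the compensated sum of the *kernel* $f_1(\alpha)=\mathbb E[f(\eta+\alpha)-f(\eta)]$, and has second moment $\int\|f_1\|^2d\nu$. If $\eta_0$ is an independent thinning with retention probabilities at most $\theta$, then $\mathbb E[f\mid\eta_0]$ has the same mean and kernel. Its higher terms have total second moment at most $\theta^2\mathbb E\|f\|^2$.

The next lemma is a variant of the multipliers in Pisier's K-convexity estimate [16].

**Lemma 2.5** *Let $2\le D\le M$, $\rho_0=D/(4eM)$ and $0<b\le1/2$. There are signed measures $\sigma$ on $[-\frac12,\frac12]$ and $\sigma_0$ on $[-b,b]$, each with at most $M+2$ atoms, whose $j$th moments are $\rho_0^{j-1}$ for $0\le j<D$ and zero for $D\le j\le M$. They satisfy $\|\sigma\|\le2/\rho_0$ and $\|\sigma_0\|\le(2/b)^D/\rho_0$.*

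**Proof:** By the Hahn–Banach and Carathéodory theorems it suffices to bound $\sum_{j<D}p_j\rho_0^{j-1}$ for polynomials $p=\sum_{j\le M}p_j\rho^j$ bounded by one on the interval. On $[-b,b]$, V. Markov's inequality [3] gives $|p_j|\le(M/b)^j/j!$, which yields the bound for $\sigma_0$. On $[-\frac12,\frac12]$ it gives $|p_j|\rho_0^j\le2^{-j}$ for $j\ge D$, so $|\sum_{j<D}p_j\rho_0^j|\le|p(\rho_0)|+1\le2$. ∎

We also need a standard estimate from cluster expansions.

**Lemma 2.6** *Suppose a finite graph has vertex weights $a_v\ge0$, and the neighbours of each vertex have total weight at most $1/e$. Then $\sum_{\mathcal C\text{ connected}}\prod_{v\in\mathcal C}a_v\le e\sum_va_v$.*

**Proof:** By induction on depth, the trees rooted at $v$ have total weight at most $a_v\prod_{u\sim v}(1+ea_u)\le ea_v$. ∎

## 3 Covering Numbers on a Virtual Sample

**Definition 3.1 (Virtual Sample)** *For $k\ge1$, let $\Theta_k$ be the infimum of those $s$ for which there are a linear contraction $T$ and vectors $y_1,y_2,\dots$ with*
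$$|\det T|\ge e^{-k},\qquad\|y_j\|\le\frac{s}{\sqrt{\log(2+j/k)}},\qquad Tx_i\in\operatorname{aco}\{y_j\}\ \text{ for all }i.$$
*Let $U(\epsilon)=\min\{k\in\mathbb N:\Theta_k\le\epsilon\sqrt k\}$.*

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$. Shrinking the leading principal axes to a common length and taking $y_i=Tx_i$ gives
$$\frac{\Theta_k}{\sqrt k}\le\max_l\,e^{-k/l}(\lambda_1\cdots\lambda_l)^{1/2l}\sqrt{\frac{\log(2+m/k)}k}.$$
Up to constants, this is the product of the two estimates used in [17]. The extra freedom in Definition 3.1 costs nothing.

**Proposition 3.2** *$\phi(3\Theta_k)\le2k$ and $\log\mathcal N(\epsilon)\le20\,U(\epsilon)$.*

**Proof:** Let $s,T,y_j$ be as in the definition. By Šidák's inequality, $K'=\{v:\sup_j|\langle v,y_j\rangle|\le3s\}$ has Gaussian measure at least $\prod_j(1-(2+j/k)^{-9/2})\ge e^{-k}$. Since $T$ is a contraction, $T^\top K'$ has measure at least $|\det T|e^{-k}$, and on this set $|\langle\cdot,x_i\rangle|\le3s$ for all $i$. The second claim follows from Theorem 2.2 with $r=6\sqrt k$. ∎

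Thus every virtual sample gives an upper bound on the covering number in the generalization bound of [17, Theorem 3.2].

## 4 Main Result

The main result reverses both parts of Proposition 3.2.

**Theorem 4.1** *There is an absolute constant $C$ such that the following hold for every sample of size $m\geq 3$, with $\Lambda=\exp(C\sqrt{\log\log m})$.*

1. *For every $\epsilon>0$,*
$$\tfrac1{20}\log\mathcal N(\epsilon)\le U(\epsilon)\le\Lambda\,\big(\log\mathcal N(\epsilon)+\log m\big).$$
2. *If $k\ge1$ and $\phi(s)\le k$, then $\Theta_{Ck\log\log m}\le\Lambda s$.*

It will follow from a geometric statement.

**Theorem 4.2** *If $k\ge1$ and $\phi(s)\le k$, there are a subspace $V$ of dimension at most $3k$ and vectors $y_j$ with $\|y_j\|\le\Lambda s/\sqrt{\log(2+j/k)}$ such that every $x_i$ lies in $V+\operatorname{aco}\{y_j\}$.*

The proof studies random signed sums of data points. The hypothesis implies that such sums can be recovered from noise. We split the data into a few levels, and show that at each level recovery remains possible when the summands are so few that they do not interact. Two sums consistent with the same observation must then be made of common pieces. These pieces become the virtual points.

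### 4.1 Reductions

We begin with the classical optimal design argument of Kiefer and Wolfowitz.

**Lemma 4.3** *If $k\geq1$ and $\log\mathcal N(\epsilon)\le k$, there is a contraction $T$ with $\det T\ge e^{-2k}$ and $\|Tx_i\|\le C\epsilon\sqrt k$ for all $i$.*

**Proof:** For a set $S$ of $j$ indices, comparing volumes in $\mathbb R^S$ gives $\det G_S\le e^{2k}(j\epsilon^2)^j\le e^{2k}(e\epsilon^2)^jj!$. For a probability vector $p$, put $A=\sum p_ix_ix_i^\top/(2e\epsilon^2)$. Expanding in principal minors gives $\det(I+A)\le2e^{2k}$. At a maximizing $p$,
$$\langle x_i,(I+A)^{-1}x_i\rangle/(2e\epsilon^2)\le\operatorname{tr}A(I+A)^{-1}\le\log\det(I+A).$$
Take $T=(I+A)^{-1/2}$. ∎

**Proof of Theorem 4.1 from Theorem 4.2:** First suppose that $\phi(s)\le k$ and $\max\|x_i\|\le s$. In Theorem 4.2 we may project the $y_j$ onto $V^\perp$. Let $T$ multiply $V$ by $1/L$ and fix $V^\perp$. Interleaving the vectors $2y_j$ with the $m$ vectors $2\Pi_Vx_i/L$ shows that
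$$\Theta_{3k\log L}\le\Lambda s.\tag1$$

For part 2, Theorem 2.2 gives $\log\mathcal N(s/\sqrt k)\le3k$. Apply Lemma 4.3, and then (1) with $Cs$ in place of $s$.

For part 1, apply Lemma 4.3 and rescale so that $\epsilon$ is a small absolute constant. Put $P=\operatorname{aco}\mathbf X$ and let $K$ be its polar. With $k=C(\log\mathcal N(\epsilon)+L)$ we have $\|x_i\|^2\le k$. Moreover, $e^k$ translates of $K$ cover $\mathbb B$, and by Theorem 2.3, $e^k$ unit balls cover $P$.

We now use Maurey's method. Each $p\in P\cap\mathbb B$ is the mean of an average $v$ of $\lceil k/L\rceil$ independent points $\pm x_i$. Here $\mathbb E\|v\|^2\le1+L$, and the bounded differences inequality gives $\mathbb P(\|v\|>2L)\le e^{-L/2}$. Let $S$ consist of all such averages of norm at most $2L$. Then $|S|\le e^{Ck}$ and
$$P\cap\mathbb B\subset(\operatorname{conv}S\cap2\mathbb B)+e^{-L/2}P.$$
Theorem 2.4 gives $\operatorname{gw}(P\cap\mathbb B)\le\omega:=C\sqrt k\log^3L$.

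Hence with probability at least $1/2$, $g$ lies in $2\omega(K+\mathbb B)$, which is covered by $e^k$ translates of $4\omega K$. Anderson's inequality gives $\phi(4\omega)\le k+1$. By (1), $\Theta_{Ck\log L}\le\Lambda\epsilon\sqrt k$ for the original data. Since $\Theta$ is nonincreasing, $U(\epsilon)\le\Lambda k$. ∎

For the rest of this section assume $s=1$ and $\phi(1)\le k\le m$; for $k>m$, Theorem 4.2 is trivial. Put
$$\delta=L^{-10},\qquad N=\delta^8k,\qquad J=\delta^{10}k.$$

**Lemma 4.4** *There are a subspace $E$ of codimension at most $k$ and an operator $10^{-2}I\preceq A\preceq I$ on $E$ such that the vectors $t_i=A\Pi_Ex_i/10$ satisfy $\|t_i\|\le1$ and*
$$\operatorname{gw}\big(a\operatorname{aco}\{t_i\}\cap b\mathbb B\big)\le Ca\log L+b\,\delta^7\sqrt k\qquad(a,b>0).\tag2$$

**Proof:** Let $K=\{v:\max_i|\langle v,x_i\rangle|\le1\}$. Suppose $g$ conditioned on $K$ has variance below $10^{-2}$ in a unit direction. Its marginal density is even and log-concave, so exceeds $10/\sqrt{12}$ at zero. Passing to the orthogonal section therefore multiplies the Gaussian measure of $K$ by more than $e$. After at most $k$ steps we reach a section $K\cap E$ of measure at least $e^{-k}$ with conditional covariance at least $10^{-2}I$. In particular $\|\Pi_Ex_i\|\le10$.

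Let $\Phi$ be the transport map for $K\cap E$ and $A=\mathbb E\nabla\Phi$. Poincaré's inequality gives $A\succeq10^{-2}I$. Take $\sigma$ from Lemma 2.5 with $D=2$ and $M=\lceil C\log L\rceil$. Then
$$\int P_\rho\Phi(g)\,d\sigma=Ag+f(g)\in\|\sigma\|K,\qquad\|f\|_{L_2}\le\|\sigma\|2^{-M}\sqrt{2k}\le\delta^7\sqrt k/100.$$
So $\langle g,p\rangle\le a\|\sigma\|+\|f(g)\|\|A^{-1}p\|$ for $p\in a\operatorname{aco}\{t_i\}$. ∎

We now work in $E$. To *discard $n$ dimensions* means to project all vectors onto the orthogonal complement of a subspace of dimension at most $n$. A positive operator of trace $a$ has norm at most $a/n$ once $n$ suitable dimensions are discarded.

A *code* is a finite family of letters $c$, each with a length $\ell_c\ge1$ and a vector $y_c$ of norm at most $L^{30}\ell_c$, together with a set of letters $S(i)$ for each index $i$. Its *weight* is $\sum_ce^{-\ell_c}$.

**Proposition 4.5** *Let $i$ have any law $\mu$ on $\{1,\dots,m\}$, and let $1\le H\le L$. After discarding $k/L^2$ dimensions, there is a code of weight at most $k/L^2$ with*
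$$\mathbb E\sum_{c\in S(i)}\ell_c\le\Lambda H,\qquad\mathbb E\Big\|t_i-\sum_{c\in S(i)}y_c\Big\|^2\le\Lambda/H.\tag3$$

If $k\le\delta^{-14}$, then (2) gives $\operatorname{gw}\{t_i\}\le C\log L$. Sudakov's inequality provides an $H^{-1/2}$-net of size $\exp(CH\log^2L)$, and its points serve as letters. Sections 4.2–4.4 treat $k>\delta^{-14}$.

### 4.2 Splitting the Data into Levels

A *field* is a family of vectors $z=(z_i)$ indexed by the support of $\mu$. A *particle* is a pair $\alpha=(i,\pm)$, and $z_\alpha=\pm z_i$. A *configuration of intensity $n$* is a Poisson process $\eta$ of particles whose intensity is $n$ times the product of $\mu$ and a fair sign. Capitals denote sums, as in $Z=\sum_{\alpha\in\eta}z_\alpha$.

**Definition 4.6** *A field $z$ with $\max\|z_i\|\le2$ has* level $Q$ *if the following hold.*

- **(T)** *Some compact convex set $\mathcal S$ satisfies $\operatorname{gw}(\mathcal S)\le CJ\log L$ and, at intensity $J$, $\mathbb E\operatorname{dist}^2(Z,\mathcal S)\le C\delta J$.*
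- **(A)** *There is $\mathcal A\subset\mathbb B$ with $|\mathcal A|\le NQ^4$ such that $\mathbb E\langle w_i,z_i\rangle\le2\delta$ for every field $w$ with $\max_{i,\,y\in\mathcal A}|\langle w_i,y\rangle|\le\delta^3$ and $\mathbb Ew_iw_i^\top\preceq(\delta^6/N)I$.*
- **(G)** *If $Q>1/\delta$, then $\mathbb E\max_{y\in\mathcal A'}\langle z_i,y\rangle^2\le36\delta^2$ for every $\mathcal A'\subset\mathbb B$ with $|\mathcal A'|\le2N\sqrt Q$.*

These properties survive the discarding of dimensions.

**Lemma 4.7** *Let $Q$ run through $\delta^{-1},\delta^{-2},\delta^{-4},\dots$ up to the first value at least $m$. Up to a mean squared error $9\delta^2$, the field $t$ is a sum of one field of each level.*

**Proof:** Let $Y$ be the sum of $t$ at intensity $N$. For $\mathcal A\subset\mathbb B$ put $\mathcal K(\mathcal A)=\{x:|\langle x,y\rangle|\le\delta\text{ for }y\in\mathcal A\}$. Fix $Q$. Starting from the empty set, keep adjoining batches of at most $2NQ$ vectors as long as a batch increases $\mathbb E\operatorname{dist}^2(Y,\mathcal K(\mathcal A))$ by $\delta^2N$ or more. This expectation is at most $N$, so we stop at a set $\mathcal A_Q$ of size at most $2NQ^3$.

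Let $\Psi$ be the projection onto $\mathcal K(\mathcal A_Q)$ and put
$$r^Q_i=\mathbb E[\Psi(Y+t_i)-\Psi(Y)].$$
By symmetry $\Psi(Y)$ has mean zero and kernel $r^Q$. Also $\|r_i^Q\|\le1$. We check three properties.

Adjoin any further batch $\mathcal A'$, obtaining $\Psi'$ and $r'$. For nested convex sets, $\|\Psi'(Y)-\Psi(Y)\|^2$ is at most the increase in squared distance. Comparing kernels gives $\mathbb E\|r_i'-r_i^Q\|^2\le\delta^2$. Since $|\langle r_i',y\rangle|\le2\delta$ on $\mathcal A'$,
$$\mathbb E\max_{y\in\mathcal A'}\langle r_i^Q,y\rangle^2\le9\delta^2.\tag4$$

Next, $Y-\Psi(Y)$ is a combination of $\mathcal A_Q$ whose coefficients have $\ell_1$ norm $\langle\Psi(Y),Y-\Psi(Y)\rangle/\delta\le\|Y\|^2/\delta$. Let $w$ satisfy the constraints in (A) for $\mathcal A_Q$. As $\log|\mathcal A_Q|\le CL$, Bernstein's inequality bounds the $L_2$ norm of $\max_{y\in\mathcal A_Q}|\langle W,y\rangle|$ by $CL\delta^3$. Using $\mathbb E\|Y\|^4\le4N^2$,
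$$|\mathbb E\langle w_i,t_i-r_i^Q\rangle|=N^{-1}|\mathbb E\langle W,Y-\Psi(Y)\rangle|\le CL\delta^2\le\delta.\tag5$$

Finally split $Y=Y_0+Y_1$, with intensities $J$ and $N-J$. By (2), the set $\mathcal S_0=2J\operatorname{aco}\{t_i\}\cap\delta^{-1}\sqrt J\,\mathbb B$ has width at most $CJ\log L$. Also $\mathbb P(Y_0\notin\mathcal S_0)\le\delta^2+1/J$, so $t$ satisfies (T) by the Cauchy–Schwarz inequality. The map $\bar\Psi(x)=\mathbb E\Psi(x+Y_1)$ is 1-Lipschitz. By thinning, $\bar\Psi(Y_0)$ differs from the corresponding sum of $r^Q$ by at most $(J/N)^2N=\delta^2J$ in mean square. By the Sudakov–Fernique inequality, $r^Q$ satisfies (T) with $\operatorname{conv}\bar\Psi(\mathcal S_0)$.

Take $t-r^{1/\delta}$ at the first level and $r^{\sqrt Q}-r^Q$ at the others. Property (T) passes to differences, (5) gives (A), and (4) gives (G). At the last level, apply (4) to the normalized vectors $r_i^Q$ themselves to get $\mathbb E\|r_i^Q\|^2\le9\delta^2$. ∎

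### 4.3 Recovering Dilute Sums

Fix a field $z$ of level $Q$, and note that $Q\ge L^{10}$. Put
$$\vartheta=Q^{-C_1},\qquad J_*=\vartheta N,$$
where $C_1$ is a sufficiently large absolute constant. An *observation* is a random variable jointly distributed with a configuration.

**Lemma 4.8** *After discarding $N$ dimensions, for each $1\le H\le L$ there is an observation $\mathcal O$ of a configuration $\eta$ of intensity $J_*$ with*
$$I(\eta;\mathcal O)\le CJ_*H\log^3L,\qquad\mathbb E\|Z-\mathbb E[Z\mid\mathcal O]\|^2\le CJ_*H^{-1}\log^3L.$$

**Proof:** *Step 1: large inner products are rare.* Discard $N$ dimensions so that $\mathbb Ez_iz_i^\top\preceq(4/N)I$. If $Q>1/\delta$, call $i$ crowded when
$$\mu\{i':|\langle z_i,z_{i'}\rangle|>L^{-2}\}>1/(N\sqrt Q).$$
Applying (G) to $\lceil N\sqrt Q\rceil$ independent draws of $z_{i'}/2$ shows that crowded indices have measure at most $C\delta^2L^4$. We set $z_i=0$ for them. This preserves (T) and changes $Z$ by at most $\delta J_*$ in mean square, so it suffices to treat the modified field.

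Put $v=Hz$ and $D=\max(2,\lfloor\log Q/(10\log L)\rfloor)$. Let $\kappa_a$ be the operator norm of the second moment matrix of $v_i^{\otimes a}$. It equals the norm of the kernel $\langle v_i,v_{i'}\rangle^a$ on $L_2(\mu)$. The covariance bound for $a=1$, and Schur's test for $a\ge2$, give
$$\kappa_a\le(4L^2)^a/N\quad(a\ge1),\qquad\kappa_a\le17L^4/N\quad(1\le a<D).\tag6$$
For the second bound, entries with $|\langle v_i,v_{i'}\rangle|\le1$ contribute at most $16L^4/N$, and the others at most $(4L^2)^D/(N\sqrt Q)$.

Let $f$ be a vector-valued Hermite component of degree $j$. The terms of the Taylor expansion of $f(g+v_\alpha)$ are orthogonal, and $\mathbb E\|\nabla^af\|^2_{\rm HS}=a!\binom ja\|f\|_{L_2}^2$. Hence
$$\mathbb E\|f(g+v_\alpha)-f(g)\|^2\le\|f\|_{L_2}^2\sum_{a\ge1}\binom ja\kappa_a.\tag7$$

*Step 2: a denoiser.* Take $\sigma,\sigma_0$ from Lemma 2.5 with $M=\lceil2C_1\log Q\rceil$ and $b=1/(10L)$. Then $\|\sigma\|\le C\log L$ and $\|\sigma_0\|\le Q^2$. Let $\pi$ be the average of $|\sigma|/\|\sigma\|$ and the uniform law on the atoms of both measures. Each atom has $\pi(\rho)\ge1/Q$.

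Give the particles of a configuration of intensity $J$ independent amplitudes $\rho\sim\pi$, and put $Y=\sum\rho v_\alpha$. This is a conditional expectation of a sum with signs in place of the amplitudes. So (T) and convexity give $\mathbb E\operatorname{dist}^2(Y,H\mathcal S)\le CH^2\delta J$. If $\Psi$ is now the projection onto $H\mathcal S$, the usual least squares inequality gives
$$\mathbb E\|\Psi(g+Y)-Y\|^2\le CH^2\delta J+2H\operatorname{gw}(\mathcal S)\le CHJ\log L.$$
Put $u(x)=\mathbb E\Psi(x+Y)$. Then $\|u\|_{L_2}^2\le\mathbb E\|\Psi(g+Y)\|^2\le CL^2J$. Taking the kernel of $\Psi(g+Y)-Y$ for fixed $g$,
$$\mathbb E\|u(g+\rho v_\alpha)-u(g)-\rho v_\alpha\|^2\le CH\log L.$$
Write $d_\rho(\alpha)=P_\rho u(g+v_\alpha)-P_\rho u(g)$. Since $\int\rho\,d\sigma=1$, Jensen's inequality yields
$$\mathbb E\Big\|\int d_\rho(\alpha)\,d\sigma-v_\alpha\Big\|^2\le CH\log^3L.\tag8$$
On the other hand, (6), (7) and the moments of $\sigma_0$ give
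$$\Big\|\int d_\rho(\alpha)\,d\sigma_0\Big\|_{L_2}\le\frac{\|u\|_{L_2}}{\sqrt N}\Big(5L^2\sum_{1\le j<D}\rho_0^{j-1}2^{j/2}+Q^2\sum_{j>M}4^{-j}\Big)\le CL^3\delta\le1.\tag9$$

*Step 3: the estimator.* Let $\eta$ have intensity $J_*$ and let $\mathcal O=HZ+g$. Let $Y_\rho$ be an independent sum like $Y$, with the intensity of amplitude $\rho$ lowered by $J_*$. With an independent Gaussian $g'$, define
$$\hat Z_\rho=\mathbb E\big[\Psi(\rho\mathcal O+\sqrt{1-\rho^2}\,g'+Y_\rho)\mid\mathcal O\big],\qquad\hat Z=\int\hat Z_\rho\,d(\sigma-\sigma_0).$$
Now $\rho HZ+Y_\rho$ has the law of $Y$, and $\eta$ is a thinning of the underlying process with retention probability at most $QJ_*/J$. Thus, given $g$, the function $\hat Z_\rho$ of $\eta$ has mean $P_\rho u(g)$ and kernel $d_\rho$.

We expand $\hat Z-HZ$ given $g$. Since $\sigma-\sigma_0$ annihilates all degrees up to $M$, the term of order zero has second moment at most $CQ^44^{-M}L^2J\le J_*$. By (8) and (9), the term of order one has second moment at most $CJ_*H\log^3L$. The remaining terms contribute at most $CQ^4(QJ_*/J)^2L^2J\le J_*$.

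Dividing by $H^2$ proves the error bound for every $H\in[1,L]$. The information bound follows by integration, using the trivial error bound $4J_*$ for $H<1$. ∎

### 4.4 Coding One Level

From now on configurations have intensity $J_*$, and $\nu$ denotes their intensity measure. The *replica* $\eta'$ for an observation $\mathcal O$ is a conditionally independent copy of $\eta$ given $\mathcal O$. The next lemma is a form of channel simulation with shared randomness (cf. [8]).

**Lemma 4.9** *Suppose $I(\eta;\mathcal O)\le hJ_*$ with $h\ge1$. For each $i$ let $\mathcal M(i)$ be a set of particles with $\nu(\mathcal M(i))\le1/Q$. Let $f\ge0$ satisfy*
$$\mathbb E\sum_{(i,+)\in\eta}f\big(i,\mathcal M(i)\cap\operatorname{supp}\eta'\big)\le\bar fJ_*.$$
*Then there are independent random lengths $\ell_\beta\ge\log Q$ and random sets $S(i)\subset\mathcal M(i)$ such that, with $i\sim\mu$,*
$$\mathbb Ee^{-\ell_\beta}\le\nu(\beta),\qquad\mathbb E\sum_{\beta\in S(i)}\ell_\beta\le Ch,\qquad\mathbb Ef(i,S(i))\le2\bar f.$$

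**Proof:** Let $\mathbb P_\alpha$ be the law of $\eta'$ biased by the number of copies of $\alpha$ in $\eta$. Let $\varphi_\alpha$ and $D_\alpha$ be its density and relative entropy with respect to the law of $\eta'$. If $\eta$ and $\eta'$ were independent, the exponential of
$$\sum_{\alpha\in\eta}\log\varphi_\alpha(\eta')-\int(\varphi_\alpha(\eta')-1)\,d\nu(\alpha)$$
would have mean one. The variational formula for relative entropy therefore gives $\int D_\alpha\,d\nu\le I(\eta;\eta')\le hJ_*$.

Let $q_\beta=\mathbb P(\beta\in\eta')\le\nu(\beta)$. Take independent uniform $\zeta_\beta\in[0,1]$ and set
$$\ell_\beta=\log Q+2\log(2+\zeta_\beta/q_\beta).$$
For each $i$, generate $\operatorname{supp}\eta'$ under $\mathbb P_{(i,+)}$ one particle at a time: accept $\beta$ if $\zeta_\beta\le p_\beta$, its conditional probability given the earlier decisions. Let $S(i)$ consist of the accepted particles in $\mathcal M(i)$. The first and third claims are immediate.

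Put $\psi_\beta=p_\beta\log(p_\beta/q_\beta)-p_\beta+q_\beta\ge0$. The chain rule gives $\mathbb E\sum_\beta\psi_\beta\le D_{(i,+)}$. The second claim follows by summing over $\mathcal M(i)$ the inequalities $p\log Q\le\psi+qQ$ and $p\log_+(p/q)\le\psi+p$. ∎

Whenever we use this lemma, we fix the randomness so that the three quantities needed are at most four times their means.

**Lemma 4.10** *After discarding $C\delta^2k$ dimensions, there is a code of weight at most $N$ satisfying (3) with $z$ in place of $t$.*

**Proof:** Let $\mathcal O_0$ be the observation of Lemma 4.8, and put $\varepsilon=H^{-1}\log^3L\ge1/L$. Call the members $y_a$ of the set $\mathcal A$ in (A) *atoms*, and write $X\xi=\sum_a\xi_ay_a$. Discard $N$ more dimensions so that $\sum_ay_ay_a^\top\preceq Q^4I$. Below, $Q^{O(1)}$ denotes a power that does not depend on $C_1$.

We first encode a set of atoms from which $z_i$ can be approximated, and then the coefficients.

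*Step 1: a sequence of convex programs.* Put $R=\exp\sqrt{\log L}$, $b_j=\delta^3R^j$ and $\kappa=\delta^6/N$. Let $n=O(\sqrt{\log L})$ be the first index with $b_n>2$.

At stage $j\le n$, each $i$ has a set $F_j(i)$ of at most $jQ^{12}$ atoms, with $F_0(i)=\emptyset$. There is also an observation $\mathcal O_j$, refining $\mathcal O_0$, that determines $F_j(\eta)=\bigcup_{(i,\pm)\in\eta}F_j(i)$ and satisfies
$$I(\eta;\mathcal O_j)\le h_jJ_*,\qquad h_j=C^{j+1}H\log^3L\le\Lambda H.\tag{10}$$
Let $\omega_{ia}=b_0$ for $a\in F_j(i)$, and $\omega_{ia}=b_j$ otherwise. Define
$$\mathrm{val}_j=\max\big\{2\mathbb E\langle w_i,z_i\rangle-\mathbb E\|w_i\|^2:\ |\langle w_i,y_a\rangle|\le\omega_{ia},\ \ \mathbb Ew_iw_i^\top\preceq\kappa I\big\}.$$
By (A), $\mathrm{val}_0\le4\delta$. The zero field is strictly feasible, so the maximizer has multipliers $\xi_i$ and $B\succeq0$ with
$$z_i=w_i+Bw_i+X\xi_i,\qquad\xi_{ia}\langle w_i,y_a\rangle=\omega_{ia}|\xi_{ia}|,\qquad\mathbb E\langle w_i,Bw_i\rangle=\kappa\operatorname{tr}B.\tag{11}$$
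Taking the inner product with $w_i$ shows that $\|w_i\|\le2$, $\sum_a\omega_{ia}|\xi_{ia}|\le1$ and $\kappa\operatorname{tr}B\le1$. In particular $\|\xi_i\|_1\le\delta^{-3}\le Q^3$. Moreover
$$\mathrm{val}_j=\mathbb E\|w_i\|^2+2\kappa\operatorname{tr}B+2\mathbb E\sum_a\omega_{ia}|\xi_{ia}|.$$
Any field $\tilde w$ feasible at stage $j+1$ has $\mathbb E\langle\tilde w_i,Bw_i\rangle\le\kappa\operatorname{tr}B$, by the Cauchy–Schwarz inequality. Testing (11) against it gives
$$\mathrm{val}_{j+1}\le\mathrm{val}_j+2R\,\mathbb E\sum_{a\notin F_{j+1}(i)}b_j|\xi_{ia}|.\tag{12}$$

*Step 2: the replica finds most of the missing atoms.* Let $j<n$. Define the *halo* of a particle $\beta$ as $\{a:|\langle w_\beta,y_a\rangle|>b_j/2\}$. A halo has at most $Q^{11}$ elements, and the particles whose halo contains a given atom have $\nu$-measure at most $4\vartheta$.

Let $\eta'$ be the replica for $\mathcal O_j$, so that $F_j(\eta')=F_j(\eta)$. Let $\Xi$ be the sum of $\xi$ over $\eta$, and use primes for sums over $\eta'$. By (11) and $B\succeq0$,
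$$\langle W-W',X(\Xi-\Xi')\rangle\le\langle W-W',Z-Z'\rangle-\|W-W'\|^2\le\tfrac14\|Z-Z'\|^2.$$
Taking expectations and using exchangeability,
$$J_*\mathbb E\sum_a\omega_{ia}|\xi_{ia}|-\mathbb E\langle W',X\Xi\rangle\le C\varepsilon J_*.\tag{13}$$

Put $u_{\beta a}=\langle w_\beta,y_a\rangle$, $u_a^*=\max_{\beta\in\eta'}|u_{\beta a}|$, and
$$\chi_a=(|\langle W',y_a\rangle|-u_a^*)_++(u_a^*-b_0)_+\mathbf 1[a\in F_j(\eta')].$$
Averaged over the signs, the fourth power of the first term is at most $3\sum_{\beta\ne\beta'}u_{\beta a}^2u_{\beta'a}^2$. The fourth power of the second is at most $\sum_{\beta\ne\beta'}u_{\beta a}^4\mathbf 1[a\in F_j(\beta')]$. Both sums run over distinct points of $\eta'$. Since $\int u_{\beta a}^2\,d\nu\le\vartheta$ and $|\mathcal A|\le NQ^4$, we obtain
$$\mathbb E\sum_a\chi_a^4\le J_*\vartheta Q^{O(1)}.$$
The random signs also give $\mathbb E\sum_a|\Xi_a|^{4/3}\le J_*\mathbb E\sum_a|\xi_{ia}|^{4/3}\le J_*Q^4$. By Hölder's inequality, $\mathbb E\sum_a|\Xi_a|\chi_a\le J_*/Q$.

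Up to the error $\chi_a$, the number $|\langle W',y_a\rangle|$ is always at most $b_j$. It is at most $b_0$ on $F_j(\eta)$, and at most $b_j/2$ outside the union $\mathcal H'$ of the halos of $\eta'$. Substituting in (13),
$$\mathbb E\sum_{(i,\pm)\in\eta}\ \sum_{a\notin F_j(i)\cup\mathcal H'}b_j|\xi_{ia}|\le C\varepsilon J_*.$$

By (11), the atoms contributing for $i$ lie in the halo of $(i,+)$. Apply Lemma 4.9, with $\mathcal M(i)$ the particles whose halo meets that halo. We obtain sets $S_j(i)$ of mean total length at most $Ch_j$, with $\sum e^{-\ell_\beta}\le4J_*$. Empty those $S_j(i)$ having more than $Q$ elements, which affects indices of measure at most $L^{-8}$. Let $F_{j+1}(i)$ be $F_j(i)$ together with the halos of $S_j(i)$. Then (12) gives
$$\mathrm{val}_{j+1}\le\mathrm{val}_j+CR\varepsilon.$$

Form $\mathcal O_{j+1}$ by adding, for each $\beta$, the number $n_\beta$ of points $(i,\pm)\in\eta$ with $\beta\in S_j(i)$. Comparison with a geometric law bounds the entropy of $n_\beta$ by $\ell_\beta\mathbb En_\beta+2e^{-\ell_\beta}$. Summing over $\beta$ proves (10) at stage $j+1$.

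*Step 3: the last stage.* Write $F=F_n$, so that $|F(i)|\le Q^{13}$. Since $b_n>2$, (11) shows that $\xi_i$ is supported on $F(i)$. Also $\mathbb E\|w_i\|^2\le\mathrm{val}_n\le\Lambda/H$.

Call each pair $(j,\beta)$ from Step 2 a *support letter*; it carries a length and a halo. Thus $F(i)$ is a union of halos of support letters whose total length has mean at most $\Lambda H$.

Call an atom $a$ popular if $\nu\{\alpha:a\in F(\alpha)\}>\sqrt\vartheta$, or if the support letters containing it have total weight above one. There are at most $N$ popular atoms. Discard their span, and delete them from all sets and coefficient vectors. Discard also the at most $1/\kappa=\delta^2k$ eigenvectors of $B$ with eigenvalue above one. Now (11) gives
$$\mathbb E\|z_i-X\xi_i\|^2\le\Lambda/H.\tag{14}$$
Let $\eta'$ be the replica for $\mathcal O_n$. Then $\Delta=\Xi-\Xi'$ is supported on $F(\eta)=F(\eta')$, and $\mathbb E\|X\Delta\|^2\le\Lambda J_*/H$.

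*Step 4: from the sum to single particles.* Let $\hat\Xi=\sum_{\beta\in\operatorname{supp}\eta'}\xi_\beta$. We claim that
$$\mathbb E\sum_{\alpha\in\eta}\big\|X(\xi_\alpha-\hat\Xi\,\mathbf 1_{F(\alpha)})\big\|^2\le\Lambda J_*/H.\tag{15}$$

Put $\theta=\vartheta^{1/20}$ and $\Gamma=X^\top X$. Join two atoms if they are equal or if $|\Gamma_{aa'}|>\theta$. Let $\Gamma^s$ retain the entries of modulus at most $\theta$. Rows of $\Gamma$ have squared norm at most $Q^4$. So each atom is joined to at most $2Q^4/\theta^2$ atoms, and $\|\Gamma^s\|\le2Q^4/\theta$.

The signs in $\eta$ are independent of $F(\eta)$. Hence
$$\mathbb E\|\mathbf 1_{F(\eta)}\Gamma^s\Xi\|^2=\mathbb E\sum_{\alpha\in\eta}\|\mathbf 1_{F(\eta)}\Gamma^s\xi_\alpha\|^2\le J_*Q^{O(1)}(\theta^2+\sqrt\vartheta),$$
where the two terms come from $F(\alpha)$ and from the other particles. The same holds for $\Xi'$, because $F(\eta')=F(\eta)$. Since $\mathbb E\|\Delta\|^2\le4J_*Q^6$, it follows that
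$$\mathbb E|\langle\Delta,\Gamma^s\Delta\rangle|\le J_*Q^{O(1)}\theta.\tag{16}$$

Say that two distinct points of one configuration *collide* if their sets $F$ contain joined atoms. Let $\mathcal B$ be the union of the sets of all colliding points of $\eta$ and of $\eta'$. No atom is popular, so $\mathbb E|\mathcal B|\le J_*Q^{O(1)}\theta^{-2}\sqrt\vartheta$. Let $\bar n_a$ count the points of $\eta$ and $\eta'$ whose set contains $a$. Poisson moments give $\mathbb E\sum_a\bar n_a^6\le J_*Q^{O(1)}$, and therefore
$$\mathbb E\sum_{a\in\mathcal B}\bar n_a^3\le J_*Q^{O(1)}\theta^4.\tag{17}$$

Put $\Delta^0=\Delta\mathbf 1_{\mathcal B^c}$ and $\Delta_\alpha=\Delta^0\mathbf 1_{F(\alpha)}$. Outside $\mathcal B$, the coefficient vector in (15) equals $\Delta_\alpha$. On $\mathcal B$, its coordinates and those of $\Delta$ are at most $Q^3\bar n_a$ in modulus. By (17) it suffices to bound $\sum_\alpha\|X\Delta_\alpha\|^2$. Also by (17), both (16) and the bound on $\mathbb E\|X\Delta\|^2$ remain true for $\Delta^0$.

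The $\Delta_\alpha$ sum to $\Delta^0$, and no two of their supports are joined. Thus
$$\sum_\alpha\|X\Delta_\alpha\|^2=\|X\Delta^0\|^2-\langle\Delta^0,\Gamma^s\Delta^0\rangle+\sum_\alpha\langle\Delta_\alpha,\Gamma^s\Delta_\alpha\rangle.$$
The last sum is at most $\theta Q^{13}\|\Delta\|^2$. For large $C_1$ this proves (15).

*Step 5: the code.* Apply Lemma 4.9 to (15), with $\mathcal M(i)=\{\beta:F(\beta)\cap F(i)\ne\emptyset\}$. Together with (14), this gives sets $S'(i)$ of mean total length at most $\Lambda H$ with
$$\mathbb E\Big\|z_i-X\Big(\mathbf 1_{F(i)}\sum_{\beta\in S'(i)}\xi_\beta\Big)\Big\|^2\le\Lambda/H.\tag{18}$$

Form a graph whose vertices are the support letters, carrying their halos, and the particles $\beta$, carrying $F(\beta)$. Two vertices are adjacent when their sets meet. The letters of our code are the connected sets $\mathcal C$, with
$$\ell_{\mathcal C}=\sum_{v\in\mathcal C}(\ell_v+14\log Q)\le15\sum_{v\in\mathcal C}\ell_v,\qquad y_{\mathcal C}=X\Big(\mathbf 1_{F_{\mathcal C}}\sum_{\beta\in\mathcal C}\xi_\beta\Big).$$
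Here $F_{\mathcal C}$ is the union of the halos of the support letters in $\mathcal C$, and $\beta$ runs over its particles. Note that $\|y_{\mathcal C}\|\le L^{30}|\mathcal C|$.

The index $i$ uses the components of the subgraph formed by its support letters and $S'(i)$. Their vectors sum exactly to the approximation in (18), so (3) holds.

It remains to bound the weight. The new lengths are independent, so the expected weight is obtained by giving each vertex the weight $Q^{-14}\mathbb Ee^{-\ell_v}$. As no atom is popular, the neighbours of a vertex then weigh at most $2/Q$. By Lemma 2.6, the expected weight of the code is at most $CnJ_*\le N/4$. ∎

Proposition 4.5 follows by applying Lemma 4.10 to the $O(\log L)$ fields of Lemma 4.7 and taking the union of the codes.

### 4.5 From Codes to Virtual Points

**Proof of Theorem 4.2:** Fix a power of two $1\le H\le L$. Apply Proposition 4.5 to the uniform law on the indices not yet treated. At least half of them satisfy both bounds in (3) individually, with $4\Lambda$ in place of $\Lambda$. After $O(L)$ rounds we have one code that serves every index.

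Add the empty code for $H=1/2$. For the first power of two above $L$, add the exact code whose letters are the $t_i$, each of length $2L$. Altogether these codes have weight at most $k$ and require discarding at most $k$ dimensions. Each index uses total length at most $L^2$ in each code. After deleting unused letters, all vectors have norm at most $L^{32}$.

Discard $k$ further dimensions so that $\sum_ce^{-\ell_c}y_cy_c^\top\preceq L^{64}I$. Call two letters adjacent if $|\langle y_c,y_{c'}\rangle|>L^{-6}$. The neighbours of any letter have weight at most $L^{140}$. Give each connected set the length $\ell_{\mathcal C}=\sum_{c\in\mathcal C}(\ell_c+141\log L)$. Lemma 2.6 shows that
$$\sum_{\mathcal C}e^{-\ell_{\mathcal C}}\le k.\tag{19}$$

For a given $i$, the difference between its approximations at $H$ and $H/2$ has squared norm at most $\Lambda/H$. It is a signed sum of at most $2L^2$ letters, of total length at most $\Lambda H$. Group these letters into components $\mathcal C$, with signed sums $y_{\mathcal C}$. The set $\mathcal C$ determines $y_{\mathcal C}$ up to sign. Cross terms between components total at most $4L^{-2}$, so
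$$\sum_{\mathcal C}\|y_{\mathcal C}\|\sqrt{\ell_{\mathcal C}}\le\Big(\sum_{\mathcal C}\|y_{\mathcal C}\|^2\sum_{\mathcal C}\ell_{\mathcal C}\Big)^{1/2}\le\Lambda.$$
Summing over the $O(\log L)$ values of $H$, we find that modulo the discarded dimensions
$$t_i\in\Lambda\operatorname{aco}\big\{y_{\mathcal C}/(\|y_{\mathcal C}\|\sqrt{\ell_{\mathcal C}}):y_{\mathcal C}\ne0\big\}\qquad\text{for every }i.$$

List the sets $\mathcal C$ by increasing length. By (19) and $\ell_{\mathcal C}\ge1$, the $j$th has length at least $\frac12\log(2+j/k)$. Finally apply $10A^{-1}$, which has norm at most $10^3$, and add $E^\perp$ to the image of the $2k$ discarded dimensions. ∎

## 5 An Example

Virtual points are needed even when the contraction is chosen optimally. Consider the $m=2n^2$ points $e_a\pm e_{n+b}$ in $\mathbb R^{2n}$, $1\le a,b\le n$, at the scale $\epsilon^2=(\log n)/n$. Taking $T=I$ and the virtual points $2e_1,\dots,2e_{2n}$ gives
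$$U(\epsilon)\le Cn\log\log n/\log n.$$

Suppose instead that the $y_j$ must be the points $Tx_i$ in some order, and that $k\le n$. The average of $\|Tx_i\|^2$ is $\operatorname{tr}(T^\top T)/n\ge2e^{-k/n}\ge2/e$. Each value is at most two, so at least $n^2/3$ of them exceed $1/e$. The norm condition in Definition 3.1 then forces $k\epsilon^2\ge\log(n/3)/e$, and so $k\ge n/C$. Restricting the bound to the actual sample therefore loses a factor of order $\log m/\log\log m$.

## 6 Conclusions

Up to the factor $\exp(C\sqrt{\log\log m})$, a small observed covering number always has a certificate made of a determinant and a Schütt-type bound for an enclosing set of points. The same is true of a Gaussian small ball estimate. Apart from the additive $\log m$, no other way of estimating the observed covering number can improve on such certificates by more than this factor.

Two questions remain open. First, we do not know whether $\Lambda$ can be replaced by a constant in Theorem 4.2, as Talagrand's theorem allows for balls of probability $1/2$. The iteration in Lemma 4.10 is the only step that loses more than a power of $\log\log m$. Second, the proof gives no efficient method for finding a good virtual sample from the Gram matrix, which would be needed to use the bound for model selection.

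## References

[1] S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. *Annals of Mathematics*, 159:1313–1328, 2004.

[2] D. Bilyk, S. Neumayer, and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[4] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

[5] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press, 1990.

[6] F. Gao. Metric entropy of convex hulls. *Israel Journal of Mathematics*, 123:359–364, 2001.

[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

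[8] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56:438–449, 2010.

[9] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116:133–157, 1993.

[10] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690, 2011.

[11] W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Annals of Probability*, 27:1556–1578, 1999.

[12] M. A. Lifshits. Bounds for entropy numbers for some critical operators. arXiv:1002.1377, 2010.

[13] V. D. Milman and S. J. Szarek. A geometric lemma and duality of entropy numbers. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1745, pages 191–222. Springer, 2000.

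[14] J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

[15] G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[17] B. Schölkopf, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Generalization bounds via eigenvalues of the Gram matrix. NeuroCOLT2 Technical Report NC2-TR-1999-035, 1999.

[18] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40:121–128, 1984.

[19] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.
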